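\documentclass[letterpaper]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{xspace}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newenvironment{myexample}{\par\smallskip\noindent{\bf Running example:} \it}{\par\smallskip}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\par\medskip}
\newcommand{\DLex}{\mbox{\sc DoubleLex}\xspace}
\newcommand{\SLex}{\mbox{\sc SnakeLex}\xspace}
\newcommand{\Leader}{\mbox{\sc RowWiseLexLeader}\xspace}
\newcommand{\Chain}{\mbox{\sc LexChain}\xspace}
\newcommand{\Regular}{\mbox{\sc Regular}\xspace}
\newcommand{\Band}{\mbox{\sc BandOrder}\xspace}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Breaking All Row and Column Symmetry with Domain Consistency
in Single-Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
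\maketitle

\begin{abstract}
A static symmetry breaking constraint should keep one solution from each
symmetry class, and a solver should be able to propagate it. We show how to
obtain both properties for an $n$ by $m$ matrix with $d$ values and
interchangeable rows and columns. We construct a constraint that keeps
exactly one matrix from every class and on which domain consistency can be
enforced in $2^{O(n+m)}\poly(d)$ time and space, although it has $nm$
variables. The construction is randomized. It is always correct, and with
high probability the time bound holds for all domains at once. The main step
is a deterministic constraint, propagated within the same bound, that leaves
at most $2^{O(n+m)}$ matrices in a class. By comparison, \DLex can leave
factorially many. For any fixed number of rows, we break all the symmetry
and enforce domain consistency in deterministic polynomial time. We also
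prove that domain consistency on the lex-leader constraint is NP-hard with
only three rows, when $d$ is part of the input. Finally, we extend the
positive results to an explicitly listed group of value symmetries.
\end{abstract}

\section{Introduction}

Static constraints for row and column symmetry \cite{flener} are judged by
how much symmetry they leave and by how hard they are to propagate.
Katsirelos, Narodytska and Walsh \cite{knw} showed that \DLex, the usual
choice, is poor in the worst case on both counts. It can leave factorially
many symmetric solutions, and enforcing domain consistency on it is NP-hard.
They also showed that the lex-leader constraint, which leaves no symmetry,
can be checked on an $n$ by $m$ matrix in $O(n!\,nm\log m)$ time. As Walsh
points out \cite{walsh}, this applies only once every variable is assigned.
The same is true of the faster algorithms for canonical forms found since
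\cite{babai,sw}. To our knowledge, the only general way to propagate a
constraint that breaks all this symmetry has been to enumerate assignments.
For square 0/1 matrices, that takes $2^{\Theta(n^2)}$ time.

We reduce this to $2^{O(n)}$. More generally, with $d$ values we keep exactly
one matrix in each class and enforce domain consistency in
$2^{O(n+m)}\poly(d)$ time (Theorem~\ref{t:main}). Random choices are made
once, when the constraint is built. They can affect the running time but
never correctness. For a fixed number of rows we obtain deterministic
polynomial time (Theorem~\ref{t:regular}), whereas propagating the lex-leader
constraint is NP-hard with three rows and large domains
(Theorem~\ref{t:hard}). The results are theoretical: the constant in the
exponent is large, and we report no experiments.

\section{Formal background}

Variables take values in $\{0,\ldots,d-1\}$, where $d\geq2$, and each has a
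\emph{domain}, a listed subset of these values. We identify a constraint with
the set of assignments that satisfy it. A \emph{support} is such an
assignment with all its values taken from the domains. Enforcing
\emph{domain consistency} (\emph{DC}) means deleting from each domain the
values that the variable takes in no support. With $V$ variables, this
reduces to at most $Vd$ tests of whether a support exists.

Two matrices are in the same \emph{symmetry class} if permuting the rows and
columns of one gives the other. A symmetry breaking constraint is
\emph{sound} if it contains at least one member of every class, and
\emph{complete} if it contains at most one. \Chain orders a sequence of
vectors lexicographically, and DC can be enforced on it in polynomial time
\cite{chain}. \DLex posts \Chain on the rows and on the columns. \Leader
keeps the member of each class that is lexicographically least when read row
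by row \cite{crawford,knw}. Logarithms are to base 2.

\begin{myexample}
Let $J$ be the $k$ by $k$ matrix with ones on the antidiagonal and zeros
elsewhere, and let $P$ be a permutation matrix of the same size. The $k!$
matrices
\[
\left(\begin{array}{cc} 0 & J\\ J & P\end{array}\right)
\]
all satisfy \DLex \cite{knw}. Join a row to a column when they cross in a 1.
Whatever $P$ is, we get $k$ disjoint paths, each with two rows and two
columns. All these matrices are therefore in one class.
\end{myexample}

\section{Breaking row and column symmetry}

With a fixed number of rows, \Leader can be checked in polynomial time
\cite{knw}. We first show that this does not extend to propagation.

\begin{mytheorem}\label{t:hard}
Enforcing DC on \Leader is NP-hard for matrices with three rows, when the
number of values is part of the input.
\end{mytheorem}
\myproof
We reduce from exact cover by 3-sets \cite{gj}. We are given $p\geq q\geq1$
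triples whose union is $\{1,\ldots,3q\}$, and ask if $q$ of them are
disjoint. Add the element 0 to every triple, and call the values
$0,\ldots,3q$ \emph{small}. For small $\alpha$, let $o_\alpha$ be the number
of the resulting quadruples that contain $\alpha$. Put $g_0=q$ and
$g_\alpha=1$ for $\alpha>0$. Let $z=3q+1$, $\gamma=z+p+1$ and
$\beta=\gamma+1$. From left to right, the columns are as follows.
\begin{enumerate}
\item For each small $\alpha$ in increasing order, $o_\alpha$ fixed columns
$(\alpha,\gamma,\beta)$.
\item For each small $\alpha$, $g_\alpha$ fixed columns $(z,\alpha,\beta)$
and $o_\alpha-g_\alpha$ fixed columns $(z,\beta,\alpha)$. This whole group is
sorted lexicographically.
\item For $j=1,\ldots,p$, four \emph{open} columns followed by the fixed
column $(z+j,\beta,\gamma)$. There is one open column for each $\alpha$ in
the $j$th quadruple, in increasing order. Its first entry is $z+j$, and its
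other two entries have domain $\{\alpha,\beta\}$.
\end{enumerate}

Consider a support, and let $c_i(\alpha)$ count the occurrences of $\alpha$
in row $i$. The columns of a lex-leader are sorted, so no open column is
$(z+j,\beta,\beta)$. Hence $c_2(\alpha)+c_3(\alpha)\geq2o_\alpha=
2c_1(\alpha)$ for every small $\alpha$. Suppose that the three counts are not
all equal for some small $\alpha$, and take the least such $\alpha$. Then row
2 or row 3 has more copies of $\alpha$ than row 1. Moving that row to the top
and sorting the columns gives a smaller matrix, which is impossible. So all
three counts equal $o_\alpha$. It follows that every open column for $\alpha$
contains $\alpha$ once, and that exactly $g_\alpha$ of them are \emph{high},
meaning of the form $(z+j,\beta,\alpha)$. Thus $q$ quadruples have a high
first column. As the columns are sorted, all four of their open columns are
high. Since $g_\alpha=1$ for $\alpha>0$, these $q$ triples are disjoint.

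Conversely, given an exact cover, make its open columns high and set the
others to $(z+j,\alpha,\beta)$. The columns are sorted, and the three counts
agree on small values. After its small values, row 1 continues with $z$,
while all the other values in rows 2 and 3 are at least $\gamma$. So row 1
must stay on top. Exchanging rows 2 and 3 and sorting the columns leaves the
first row unchanged, and starts the second with $\beta$ in place of $\gamma$.
The matrix is therefore a lex-leader.
\myqed

We will keep other representatives. The next theorem turns a sound
constraint into a sound and complete one, at a price that depends on how much
symmetry it leaves. We select one survivor in each class by hashing. If there
are few supports we can inspect them all, and if there are many then one of
the first few is selected. The proof combines polynomial hashing \cite{wc}
with the standard union bound for hitting sets. It applies to the classes of
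any symmetry group.

\begin{mytheorem}\label{t:complete}
Let $B$ be a sound constraint on $V$ variables with at most $R$ members in
each class. Suppose that in time $\tau$ we can test if $B$ has a support in
given domains, and can list the members of $B$ in the class of a given
assignment. Then in $R\cdot\poly(V,d)$ time we can draw a random constraint
$C\subseteq B$ that is always sound and complete. A propagator always
enforces DC on $C$. With probability at least $1-2^{-Vd}$, it takes
$R(\tau+R)\cdot\poly(V,d)$ time on every choice of domains.
\end{mytheorem}
\myproof
Let $w=V\lceil\log d\rceil$, and construct the field with $2^w$ elements,
which takes polynomial time \cite{shoup}. We view assignments as distinct
field elements, and field elements as integers from $0$ to $2^w-1$. Let
$L=4RVd$, and draw a uniformly random polynomial $h$ of degree less than $L$.
Its values at any $L$ distinct points are independent and uniform. If the
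members of $B$ in a class are $X_0,\ldots,X_{\rho-1}$ in lexicographic order,
then $C$ keeps only $X_i$, where $i=h(X_0)\bmod\rho$. This is sound and
complete for every $h$. As $\rho\leq2^w$, each member is kept with
probability at least $1/(2\rho)\geq1/(2R)$.

To find a support for $C$, generate the supports of $B$ in lexicographic
order until one belongs to $C$ or none is left. This is always correct. Using
the test to avoid dead ends, each support is generated in
$\tau\cdot\poly(V,d)$ time. Its membership of $C$ is decided by one listing
and one evaluation of $h$, in $(\tau+R)\cdot\poly(V,d)$ time.

Fix domains in which $B$ has at least $L$ supports, and consider the first
$L$. If a class contains $j$ of them, it keeps none of these with probability
at most $1-j/(2R)\leq e^{-j/(2R)}$. At most $L$ classes are involved, and they
evaluate $h$ at distinct points, so these events are independent. All $L$
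supports are therefore rejected with probability at most
$e^{-L/(2R)}=e^{-2Vd}$. There are at most $2^{Vd}$ choices of domains. Hence,
with probability at least $1-2^{-Vd}$, no search ever inspects more than $L$
supports.
\myqed

If we take $B$ to be \DLex, the running example forces $R$ to be factorial.
We need a constraint for which both $R$ and $\tau$ are single-exponential.

\section{Band Order}

We define such a constraint by a process that arranges a matrix a few rows
and columns at a time. Each choice is charged for the bits needed to specify
it, and we allow only a linear total charge. This limits the number of
outcomes. Each entry is inspected by only one step, which permits
propagation. The hard part is to prove that every matrix can be arranged
within the budget.

\subsection{The constraint}

Fix an $n$ by $m$ matrix $Y$, and let $N=n+m$. A \emph{line} is a row or a
column. For lines $u$ and $w$ of opposite kinds, $Y(u,w)=Y(w,u)$ is the entry
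where they cross. Two lines $w,w'$ \emph{differ at} $u$ if
$Y(u,w)\neq Y(u,w')$. Rows will receive the positions $1,\ldots,n$, and
columns the positions $n+1,\ldots,N$.

In a \emph{state}, every line is \emph{placed} or \emph{free}, and the free
lines are partitioned into \emph{bands} of lines of the same kind. A placed
line owns one position. A band $T$ owns an interval of $|T|$ positions. Every
position has exactly one owner. While there are free lines, one band is
\emph{current}. When we refer to \emph{the smallest band}, ties go to the
earliest interval. Initially the rows form one band, the columns form
another, and the smallest band is current.

For a free line $u$ and a band $T$ of the opposite kind, let $\maj(u,T)$ be
the most frequent value of $Y(u,w)$ for $w\in T$, taking the least in case of
a tie. The \emph{profile} of $u$ lists these values, with the bands in order
of position. The \emph{minority set} of $u$ is
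\[
M(u)=\bigcup_T\ \{w\in T \mid Y(u,w)\neq\maj(u,T)\}.
\]
Draw an arc from $u$ to every line in $M(u)$. An \emph{island} is a strongly
connected component of this digraph on the free lines that no arc leaves. An
ordering $u_1,\ldots,u_\ell$ of an island has a \emph{description}. This
lists first the bands of these lines (each named by its first position), then
their profiles, and then the \emph{internal entries} $Y(u_i,u_j)$ in order of
$(i,j)$. Descriptions are compared lexicographically. There are two kinds of
move.

\begin{description}
\item[Single move.] Choose a line $u$ in the current band $T$, and place it
at the first position of $T$. Split each band of the opposite kind according
to the value of $Y(u,\cdot)$. The pieces share out its interval in increasing
order of value. Then choose the new current band. It may be what remains of
$T$, any piece of a band that has just been split into two or more pieces, or
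the smallest band. The move costs $\lceil\log|T|\rceil$.

\item[Batch move.] The current band $S$ must be the smallest band. Let
$s=|S|$. Choose $r\geq1$ islands that each meet $S$ and each have $\ell$
lines, where $2r\ell^4<s$. Give each an ordering with the least description,
and sort the islands by these descriptions. Place the $r\ell$ lines in this
order, each at the first position still owned by its band. No band is split.
The smallest band then becomes current. The move costs
$\lceil\log\binom{s}{r}\rceil$.
\end{description}

Both moves preserve the following invariant. For a batch move, this is
because no arc leaves an island.
\begin{equation}\label{e:inv}
\mbox{Two lines in the same band never differ at a placed line.}
\end{equation}

A \emph{play} is a sequence of moves from the initial state. It is
\emph{finished} if all lines are placed, and its \emph{outcome} is then $Y$
with each line moved to the position that it owns. Ties within a batch move
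do not affect the outcome. Indeed, the sorted list of descriptions determines
which positions are filled. It determines the entries of their lines with
previously placed lines by (\ref{e:inv}), and all their other entries through
the profiles and internal entries. The remaining bands do not depend on the
ties either. We therefore count a batch move once, however its ties are
broken.

Let $c=10^5$, a constant that we have not tried to optimize. A play is
\emph{cheap} if its total cost is at most $cN$. The constraint \Band consists
of the outcomes of all finished cheap plays on all $n$ by $m$ matrices.

\begin{myexample}
For $k\geq3$, all profiles are initially zero and the islands are the $k$
paths. Single moves alone are too expensive for large $k$. While $j$ paths
are untouched, their rows share a band and so do their columns. Starting
another path then costs at least $\log j$, for a total of at least
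$\log k!$. A batch move can place a constant fraction of the remaining paths
at a constant cost per path.
\end{myexample}

\subsection{Symmetry left}

\begin{mytheorem}\label{t:few}
\Band has at most $2^{(c+4)N}$ members in the class of any matrix $Y$. Given
$Y$, they can be listed in $2^{O(N)}\poly(d)$ time.
\end{mytheorem}
\myproof
The rules do not refer to the original order of the lines. Symmetric matrices
thus have the same outcomes at the same costs, and the members of \Band in
the class of $Y$ are the outcomes of the finished cheap plays on $Y$.

We give each move a weight. Suppose a single move has cost $b$ and its splits
create $g$ extra pieces, where a split into $j$ pieces creates $j-1$. There
are at most $2+2g\leq2^{1+g}$ choices of the new current band. With each of
these choices, the move gets weight $2^{-b-2-g}$. A batch move of cost $b$
gets weight $2^{-b-1-\ell-r}$. Islands are disjoint, so there are at most
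$\binom{s}{r}$ batch moves for given $\ell$ and $r$. In any state, the single
moves and the batch moves therefore each have total weight at most $1/2$.

The weight of a play is the product of the weights of its moves. It follows
that the finished plays have total weight at most 1, and so do the plays of
any given length. The number of bands plus the number of placed lines never
decreases, grows by at least $g$ in a single move, and is at most $N$. So the
values of $g$ in a play sum to at most $N$. Also $1+\ell+r\leq3r\ell$. Hence
every cheap play has weight at least $2^{-cN-N-3N}$, which gives the bound on
the number of members. There are at most $(N+1)2^{(c+4)N}$ cheap plays in
all, and the moves from a state can be generated in $2^{O(N)}\poly(d)$ time.
A depth-first search lists the outcomes.
\myqed

\subsection{Propagation}

\begin{mytheorem}\label{t:dc}
We can test if \Band has a support, and hence enforce DC on it, in
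$2^{O(N)}\poly(d)$ time.
\end{mytheorem}
\myproof
Name the lines of a matrix $X$ by their positions in $X$. A state is
\emph{aligned} if every placed line owns its own position and every band owns
the positions of its own lines. Then $X$ satisfies \Band iff it has a
finished cheap play in which, for some way of breaking ties, all states are
aligned. Such a play has outcome $X$. Conversely, if $X$ is the outcome of a
play on $Y$, we get such a play by renaming each line of $Y$ by its final
position.

The \emph{layout} of an aligned state records the intervals of its bands, the
current band, and the cost so far. There are $2^{O(N)}$ layouts of cost at
most $cN$. A move \emph{reads} the entry $X(u,w)$ if it places $u$, and $w$ is
free just before the move. Whether there is a move from a layout $A$ to a
layout $A'$ depends only on the entries that it would read, and the places of
these entries are determined by $A$ and $A'$. In particular, to verify that a
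set is an island we need only the minority sets of its own lines.

Draw an arc from $A$ to $A'$ if some assignment to these entries from their
domains permits such a move. Along a path from the initial layout to a layout
with no free lines, every entry is read exactly once. The assignments for the
arcs of the path can therefore be combined. So \Band has a support iff such a
path exists. It remains to compute the arcs.

We use the fact that a system of constraints $x=y$ and $x<y$ over listed
domains can be solved in polynomial time. We merge equal variables and
intersect their domains, and fail if the strict inequalities form a cycle.
Otherwise we go through the variables in topological order, giving each the
least value still possible.

For a single move, the placed line must be constant on each piece, with
increasing values across the pieces of each band. This is such a system. The
other conditions concern only the two layouts.

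For a batch move, we try all $\ell$ and $r$ and all of the following guesses.
There are at most $N/s$ bands, and we bound the numbers of guesses using
$2r\ell^4<s$ and $x\leq2^x$.
\begin{enumerate}
\item The band of each of the $r\ell$ lines, in order of placement. This fixes
the lines of each intended island and their order. There are at most
$(N/s)^s\leq2^N$ guesses.
\item For any two lines of the same kind in the same or consecutive islands,
whether their profiles are equal and, if not, the first coordinate where they
differ and which is smaller there. There are fewer than $s$ such pairs, and
so at most $(3N/s)^s\leq8^N$ guesses.
\item The relation $<$, $=$ or $>$ between any two internal entries of the
same or consecutive islands. We also guess the relation between each internal
entry $X(u,w)$ and the coordinate of the profile of $u$ for the band of $w$,
and likewise with $u$ and $w$ exchanged. There are fewer than $2s$ relations,
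and so at most $9^N$ guesses.
\end{enumerate}
Form a system whose variables are the entries read and the coordinates of the
profiles. It contains the guessed relations. For every $u$ in the batch and
every free $w$ of the opposite kind outside the intended island of $u$, it
also equates $X(u,w)$ with the corresponding coordinate of the profile of
$u$. Since $\ell<s/2$, in any solution these coordinates really are the most
frequent values, and $M(u)$ lies within the intended island.

The guesses then determine the arcs within each intended island, and the
result of comparing any two descriptions of the same or consecutive islands.
We discard the guesses unless each intended island is strongly connected, its
ordering is least among its $\ell!\leq2^N$ orderings, the islands are sorted,
and the resulting layout is $A'$. A batch move from $A$ to $A'$ is possible
iff one of the remaining systems has a solution.
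\myqed

\subsection{Soundness}

Call a band $T$ \emph{clean} if any two lines in a common band of the opposite
kind differ at fewer than $|T|/4$ lines of $T$. Otherwise $T$ is
\emph{dirty}. Between clean bands, all arcs go both ways.

\begin{mylemma}\label{l:clean}
If $u$ and $w$ lie in clean bands and $w\in M(u)$, then $u\in M(w)$.
\end{mylemma}
\myproof
Let the bands be $S\ni u$ and $T\ni w$. It is enough to show that
$\maj(u,T)=\maj(w,S)$. Choose $u'\in S$ and $w'\in T$ independently and
uniformly. As both bands are clean, each of $Y(u,w')$ and $Y(u',w)$ equals
$Y(u',w')$ with probability more than $3/4$. These two independent random
values therefore agree with probability more than $1/2$. Let $p$ and $q$ be
the probabilities of their most likely values, which are $\maj(u,T)$ and
$\maj(w,S)$. The probability of agreement is at most $\min(p,q)$, so
$p,q>1/2$. If the most likely values were different, it would be at most
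$p(1-q)+(1-p)q<1/2$.
\myqed

We now show that a linear budget always suffices. If following minority sets
splits the bands a lot, the splitting pays for the moves. If it leads to a
dirty band, we clean that band, and this is seldom needed. If neither
happens, we find a batch of small islands.

\begin{mytheorem}\label{t:sound}
Every matrix has a finished cheap play. Hence \Band is sound.
\end{mytheorem}
\myproof
Give a free line in a band $T$ the potential $1/\sqrt{|T|}$, and a placed
line the potential 1. The potential of a line never decreases. The
\emph{gain} of a sequence of moves is the increase in total potential, so the
gains over a whole play sum to at most $N$.

We build the play in \emph{rounds}, each of at least one move. The last move
of a round always makes the smallest band current. Consider a round that
starts with smallest band $S$, and let $s=|S|$. If $s<16$, the round is one
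single move, of cost at most 4. From now on let $s\geq16$. The sets $M(u)$ and
the \emph{old} bands are those at the start of the round.

\smallskip\noindent\emph{Walks.}
For a sequence $v_1,\ldots,v_k$ of free lines, put
\[
U_0=\{v_1\},\qquad P_i=M(v_i)\setminus U_{i-1},\qquad U_i=U_{i-1}\cup P_i .
\]
The sequence is a \emph{walk} if $v_1\in S$ and $v_{i+1}\in P_i$ for all
$i<k$. The sets $P_i$ are disjoint, and the lines of a walk are distinct. Its
\emph{load} is $\omega=\sum_{i=1}^k\sqrt{|P_i|}$. The walk is \emph{light} if
$\omega\leq(\log s)/16$. In that case $|U_k|\leq1+\omega^2\leq s/2$.

Suppose that $v_1,\ldots,v_i$ have just been placed by single moves. Two free
lines of an old band $T$ now share a band iff they differ at none of these
lines. So $T\setminus U_i$ is a band if it is not empty, and the band $Q$ of
any $w\in T\cap P_i$ is contained in $P_i$. Moreover $|Q|\leq|T|/2$, because
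$Y(v_i,w)\neq\maj(v_i,T)$. Since the start of the round, the potential of $w$
has thus risen by at least
$(1-1/\sqrt2)/\sqrt{|Q|}\geq1/(4\sqrt{|P_i|})$. Summing over $w$ and $i$:
\begin{equation}\label{e:gain}
\mbox{placing a walk of load $\omega$ gains at least $\omega/4$.}
\end{equation}
By the same argument, any single move in any state gains at least
$\sqrt{x}/4$, where $x$ is the size of the minority set of the line that it
places.

Suppose further that $v_1,\ldots,v_i$ is light and that $T$ meets $P_i$. As
$|T|\geq s$, the set $T\setminus U_i$ has at least $s/2$ lines. Placing $v_i$
has therefore split the band $T\setminus U_{i-1}$ into two or more pieces,
and we may make any of them current. One piece is $T\setminus U_i$, and the
others lie in $P_i$. In particular we may go on to place any
$v_{i+1}\in P_i$, at a cost of at most
$\lceil\log|P_i|\rceil\leq2\sqrt{|P_i|}$. Placing $v_1$ costs
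$\lceil\log s\rceil\leq\frac54\log s$. So if all proper prefixes of a walk of
load $\omega$ are light, we can place it at a cost of at most
\begin{equation}\label{e:cost}
\tfrac54\log s+2\omega .
\end{equation}

\smallskip\noindent\emph{Case 1: some walk is not light.}
The round places a shortest such walk. As $\log s<16\omega$, the cost is at
most $22\omega$ by (\ref{e:cost}). By (\ref{e:gain}), this is at most 88 times
the gain.

\smallskip\noindent\emph{Case 2: all walks are light, and some walk
$v_1,\ldots,v_k$ ends in a dirty old band $T$.}
If $k=1$, let $T'=T=S$. Otherwise place $v_1,\ldots,v_{k-1}$ and let
$T'=T\setminus U_{k-1}$. In both cases $T'$ is a band from which we may place
lines, one after another. Let $t=|T'|$, so that $t\geq s/2\geq8$. The cost so
far is at most $\frac{11}{8}\log s\leq2\log t$, and each line that we place
from $T'$ costs at most $2\log t$. Let $M'(u)$ denote the minority sets at
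this moment, and let $\delta=(\log t)^2\geq9$. Below, $T'$ always means this
fixed set of $t$ lines.

(a) Suppose $|M'(u)|\geq\delta$ for some $u\in T'$. We place $u$ and end the
round. The round costs at most $4\log t$ and gains at least $(\log t)/4$.

(b) Otherwise, let $Z$ be the set of lines that belong to $M'(u)$ for at
least $t/16$ lines $u\in T'$. Then $|Z|\leq16\delta$. For each $z\in Z$ choose
$u_z\in T'$ with $z\in M'(u_z)$, and place the chosen lines. The set
$W=\bigcup_{z\in Z}M'(u_z)$ contains $Z$, has at most $16\delta^2$ lines, and
is now a union of bands. While two lines in a common band within $W$ differ
at some line of $T'$, place that line, which is free by (\ref{e:inv}). Each
such move splits a band within $W$, so there are at most $|W|$ of them. This
ends the round. Its cost is at most
\[
2\log t\,(1+16\delta+16\delta^2)\ \leq\ 36(\log t)^5 .
\]

Now take two lines in a common band of the kind opposite to $T'$. If they are
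in $W$, they differ nowhere on $T'$. If not, neither is in $Z$. Whenever they
differ at $u\in T'$, one of them is in $M'(u)$, so they differ at fewer than
$t/8$ lines of $T'$. Since bands only shrink and split:
\begin{equation}\label{e:clean}
\mbox{from now on, every band within $T'$ of size at least $t/2$ is clean.}
\end{equation}
In particular the round has made at least one move, since otherwise $T'=T$
would still be a dirty band.

\smallskip\noindent\emph{Case 3: all walks are light and end in clean old
bands.}
For $v\in S$, let $K(v)$ be the set of lines reachable from $v$ along arcs,
and take a breadth-first search tree from $v$. Every path $v_1,\ldots,v_i$
from the root is a walk, and the children of $v_i$ lie in $P_i$. By induction
on the height, a tree has at most $\prod_i(1+x_i)$ nodes for some path from
the root to a leaf, where $x_i$ is the number of children of the $i$th node
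of the path. As $1+x\leq4^{\sqrt{x}}$ and all walks are light,
\[
|K(v)|\ \leq\ 4^{(\log s)/16}\ =\ s^{1/8}.
\]
Every line of $K(v)$ ends a walk, and so lies in a clean band. By
Lemma~\ref{l:clean}, $K(v)$ is strongly connected. It is therefore an island.

These islands cover $S$. Since $\sum_{\ell\geq1}1/(2\ell^2)<1$, there is an
$\ell\leq s^{1/8}$ such that those of size $\ell$ contain at least
$s/(2\ell^2)$ lines of $S$. There are then at least $s/(2\ell^3)$ of them, and
we choose $r=\lceil s/(4\ell^4)\rceil$. We have
$r\ell^4<s/4+\sqrt{s}\leq s/2$, so the round can consist of a batch move with
these islands. Its cost is at most $4r\ell$, because
\[
\log\binom{s}{r}\ \leq\ r\log\frac{es}{r}\ \leq\ r\log(4e\ell^4)\ \leq\ 4r\ell .
\]

\smallskip\noindent\emph{Total cost.}
Rounds with $s<16$ and rounds of Case 3 cost at most 4 for each line placed,
and so at most $4N$ in all. Rounds of Cases 1 and 2(a) cost at most 88 times
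their gain, and so at most $88N$ in all.

Consider two rounds of Case 2(b), the earlier with the set $T'_1$ and the
later with the set $T'_2$. Suppose these sets meet. The dirty band $T_2$ of
the later round contains $T'_2$, and so meets $T'_1$. As $T'_1$ was once a
band, $T_2\subseteq T'_1$. By (\ref{e:clean}),
$|T'_2|\leq|T_2|<|T'_1|/2$. Hence the sets $T'$ with
$2^j\leq|T'|<2^{j+1}$ are pairwise disjoint, and at most $N/2^j$ rounds have
such a set. The rounds of Case 2(b) therefore cost at most
\[
\sum_{j\geq0}\frac{N}{2^j}\cdot36(j+1)^5\ =\ 72N\sum_{i\geq1}\frac{i^5}{2^i}
\ =\ 72\cdot1082\,N .
\]
The whole play costs less than $10^5N$.
\myqed

\subsection{Removing the remaining symmetry}

We can now give our main result.

\begin{mytheorem}\label{t:main}
Given $n$, $m$ and $d$, a randomized algorithm builds in
$2^{O(n+m)}\poly(d)$ time a constraint on $n$ by $m$ matrices with $d$ values,
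together with a propagator. The constraint always keeps exactly one matrix in
each row and column symmetry class, and the propagator always enforces DC.
With probability at least $1-2^{-nmd}$, the propagator runs in
$2^{O(n+m)}\poly(d)$ time on every choice of domains.
\end{mytheorem}
\myproof
Apply Theorem~\ref{t:complete} to \Band with $V=nm$. This constraint is sound
by Theorem~\ref{t:sound}. By Theorems~\ref{t:few} and~\ref{t:dc}, we can take
$R=2^{(c+4)N}$ and $\tau=2^{O(N)}\poly(d)$.
\myqed

Since the bound holds for all domains at once, it holds at every node of a
search, whatever the branching heuristic and the problem constraints. For
comparison, \DLex can be propagated by an automaton that reads the columns
and remembers the last column and which adjacent rows are still equal. On
square 0/1 matrices this also takes $2^{O(n)}$ time, with a much smaller
constant, but it can leave $\lfloor n/2\rfloor!$ matrices in a class when $n$
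is even.

\section{Special cases}

When there are few rows and many columns, we can avoid the exponential
dependence on $m$. The first result turns the checking algorithm of
\cite{knw} into a fixed-parameter propagator, for a different constraint.

\begin{mytheorem}\label{t:rows}
Theorem~\ref{t:main} also holds with both time bounds replaced by
$(n!)^2\poly(n,m,d)$.
\end{mytheorem}
\myproof
Let $B$ be \Chain on the columns. It is sound, and we can test for a support
in polynomial time \cite{chain}. As in \cite{knw}, we find its members in a
class by sorting the columns under each of the $n!$ orders of the rows. Apply
Theorem~\ref{t:complete} with $R=n!$ and $\tau=n!\,\poly(n,m,d)$.
\myqed

For a fixed number of rows we do not need randomness. Instead of keeping
equal columns together, we deal them out in layers, so that an automaton
never has to count them.

\begin{mytheorem}\label{t:regular}
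There is an explicit sound and complete constraint for row and column
symmetry on which DC can be enforced deterministically in
$f(n)\,d^{O(n)}\,m$ time, for a computable function $f$.
\end{mytheorem}
\myproof
The group $H$ of row permutations acts on the $d^n$ possible columns. Number
its orbits $\Omega_1,\Omega_2,\ldots$, and fix a total order on the subsets of
each. For a matrix, let $L_{j,i}$ be the set of vectors in $\Omega_j$ that
occur at least $i$ times as a column, where $i\geq1$. Its \emph{layers} are
the nonempty sets $L_{j,i}$, in lexicographic order of $(j,i)$. This gives a
bijection between multisets of columns and sequences of nonempty subsets of
orbits in which each set is contained in its predecessor or lies in a later
orbit. The group $H$ acts on these sequences term by term. A sequence is
lexicographically least among its images iff each layer is least among its
images under the subgroup that fixes every earlier layer.

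Our constraint says that the columns spell out the layers of such a least
sequence, with each layer in increasing order. Exactly one matrix in each
class does so. A nondeterministic automaton recognizes these matrices column
by column. It stores the present layer, how much of it has been read, and the
subgroup that fixes all layers so far. When it guesses the next layer, it
checks the two conditions above and updates the subgroup. It accepts at the
end of a layer. The automaton has $O(d^n|H|4^{|H|})$ states. As for the
\Regular constraint \cite{pesant}, we unfold it for $m$ steps and delete the
transitions that use a value outside a domain. A forward and a backward pass
then find the values that lie on accepting paths.
\myqed

With three rows, therefore, one sound and complete constraint can be
propagated in polynomial time while another is NP-hard to propagate. The
hardness in Theorem~\ref{t:hard} comes from the choice of representatives.

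\section{Value symmetry}

Constraints that are sound separately for variable and for value symmetry can
together remove a whole class \cite{knw}. Our constraints need not keep
lex-leaders, so they should not simply be posted alongside \DLex or value
precedence. We can instead break the value symmetry within the same
constraint.

\begin{mytheorem}\label{t:value}
Let $\Theta$ be a group of permutations of the values, given by a list of its
elements. Theorems~\ref{t:main} and~\ref{t:rows} hold for the combined row,
column and value symmetry, with the times multiplied by $|\Theta|^2$.
Theorem~\ref{t:regular} holds with $f$ depending on both $n$ and $|\Theta|$.
\end{mytheorem}
\myproof
The combined class of $X$ is the union of the row and column classes of the
matrices $\theta(X)$ for $\theta\in\Theta$. So \Band and \Chain remain sound,
and both the number of their members in a class and the time to list them
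grow by a factor of at most $|\Theta|$, up to polynomial factors. Apply
Theorem~\ref{t:complete} to the combined classes. In the proof of
Theorem~\ref{t:regular}, let $H$ be the product of the row permutations and
$\Theta$, which also acts on the possible columns.
\myqed

In particular, for a fixed number of fully interchangeable values, the bound
of Theorem~\ref{t:main} is still $2^{O(n+m)}$.

\section{Other related work}

Katsirelos {\it et al.} combine completeness with polynomial propagation for
all-different matrices and for matrix models of functions \cite{knw}.
Narodytska and Walsh prove that finding the least matrix of a class remains
NP-hard under the Gray code and snake orderings, and that enforcing DC on
\SLex is NP-hard \cite{nw}. Anders, Brenner and Rattan show that generating
sound and complete constraints for row and column symmetry in polynomial time
would put graph isomorphism in coNP \cite{abr}. They also observe that Babai's
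canonical form \cite{babai} gives such a constraint that can be checked in
quasipolynomial time. For matrices with few rows, the relevant problem is
hypergraph isomorphism, which Luks solved in single-exponential time
\cite{luks}. Schweitzer and Wiebking obtained canonical forms in
single-exponential time \cite{sw}. All these algorithms take a fully assigned
matrix as input. Januschowski, Smith and van Dongen study when lex-leader
constraints preserve enumeration with polynomial delay under a fixed
branching order \cite{delay}. Codish, Janota and Stuckey seek compact
constraints that leave few copies of a graph in practice \cite{cjs}.

The closest predecessors of \Band are the combinatorial $2^{O(N)}$ algorithms
of Goldberg \cite{goldberg} and of Corneil and Goldberg \cite{cg} for the
isomorphism and canonical numbering of graphs on $N$ vertices. Fixing a
vertex, splitting the others by adjacency to it, and sorting components are
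standard ideas from that literature. Our use of minority sets is related to
Zemlyachenko's valence reduction \cite{zkt}, and our potential to Hopcroft's
rule of charging work to the smaller half \cite{hopcroft}. Those algorithms
refine a partition by inspecting the graph repeatedly. Propagation led us to
a more restricted process, which reads each entry in just one move and
remembers only $O(N)$ bits between moves. Theorem~\ref{t:sound} shows that
$O(N)$ bits of choice are still enough.

\section{Conclusions}

We have shown that a randomly constructed static constraint can remove all
row and column symmetry and, with high probability, be propagated completely
in time single-exponential in the number of rows plus columns. With a fixed
number of rows, an explicit constraint does this in polynomial time, although
the lex-leader constraint is NP-hard to propagate with three rows and large
domains. A listed group of value symmetries can be broken at the same time.

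Several questions remain. We do not know if Theorem~\ref{t:main} can be made
deterministic, or if its time can be improved to $2^{O(n)}\poly(m,d)$ for
matrices of every shape. We also have no lower bound that excludes
$2^{o(n+m)}$ time. Finally, it would be useful to learn how small a budget
keeps \Band sound, since this determines whether it can be used in a solver.

\end{document}
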